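\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\W}{\mathcal{W}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\pat}{\rightsquigarrow}
\newcommand{\MIS}{\mathrm{MIS}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\op}{\mathrm{open}}
\newcommand{\cl}{\mathrm{close}}

\title{Checking the Possibility of Braess Paradox under Edge Insertions\\ in Almost-Linear Total Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A directed net with one source and one target is vulnerable if some choice of latencies and demand produces Braess paradox. The dynamic algorithms of Fiorenza, Gorla and Salvo check vulnerability in $\OO(m)$ amortized time per update, which over $m$ updates matches the $\OO(m^2)$ cost of the best published static test. We give a deterministic algorithm that processes $m$ online edge insertions in total time $m\cdot 2^{\OO(\sqrt{\log m})}$. It reports after each insertion whether the net is vulnerable and, as long as it is not, maintains the set of edges that lie on simple source--target paths. The main tool is a data structure that propagates interval bounds lazily through a changing digraph. We also show that, under the $k$-Cycle Hypothesis, no algorithm has update time $\OO(m^{1-\varepsilon})$ if removals may be mixed with insertions, or if the bound must hold for every single insertion. Under that hypothesis, rerunning our algorithm after each update is optimal for the fully dynamic problem, as a function of $m$ and up to a factor $m^{o(1)}$.
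\end{abstract}

\section{Introduction}

A traffic network is a directed graph in which the time needed to cross an edge depends on how much traffic uses it. Travellers go from a source $s$ to a target $t$, and each of them picks a fastest route. The resulting stable flow is a Wardrop equilibrium \cite{War52}.

Closing a road can make everybody faster. Take the Wheatstone network, where the edges $(s,u)$ and $(v,t)$ have latency equal to their load, $(s,v)$ and $(u,t)$ have latency $1$, and $(u,v)$ has latency $0$. One unit of traffic settles on the route $s,u,v,t$ and takes time $2$. Without $(u,v)$, it splits evenly and takes time $3/2$. This is \emph{Braess paradox} \cite{Bra68}.

Roughgarden \cite{Rou06} proved that detecting the paradox for given latencies is NP-hard. He asked which graphs are \emph{vulnerable}, that is, exhibit it for some latencies and demand. Milchtaich \cite{Mil06} gave the answer for undirected graphs, and Chen, Diao and Hu \cite{CDH16} for digraphs in which every edge lies on a simple $st$-path: the non-vulnerable ones are the series-parallel ones. For a general digraph it is NP-hard to tell whether an edge lies on a simple $st$-path. Nevertheless, Cenciarelli, Gorla and Salvo \cite{CGS19} decided vulnerability in time $\OO(nm^2)$, for $n$ nodes and $m$ edges. This was lowered to $\OO(m^2)$ by Matsubayashi and Saito \cite{MS23}; see also \cite{AY23,FGS26b}.

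Fiorenza, Gorla and Salvo recently considered nets that change over time. They obtained amortized time $\OO(m)$ per update for insertions \cite{FGS26a} and for removals \cite{FGS26b}, and in \cite{FGS26b} they posed the fully dynamic problem, in which both kinds of update occur. At that cost, every update is as expensive as a visit of the whole net. The natural question is whether vulnerability can be monitored at a much smaller cost per update.

We show that for insertions it can. Our algorithm handles $m$ insertions, given online, in amortized time $2^{\OO(\sqrt{\log m})}=m^{o(1)}$ each (Theorem~\ref{th:main}). It is deterministic and uses no data structure beyond balanced search trees. Thus the whole history of a growing net can be checked in almost the time needed to read it. We also show that, under the $k$-Cycle Hypothesis, this speed-up is lost as soon as removals may be mixed with insertions, or a worst-case bound is required (Theorem~\ref{th:lower}). Conditionally on that hypothesis, the two theorems fix the cost of the fully dynamic problem, as a function of $m$, at $m^{1\pm o(1)}$ per update.

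Our starting point comes from \cite{FGS26a}: maintain the series-parallel part of the net, and examine the paths that leave it and come back. Propositions~\ref{prop:back}, \ref{prop:fit} and~\ref{prop:feed} are close to the classification of insertions in that paper, and we prove them in the form we need. Growing a series-parallel graph by ears goes back to Eppstein \cite{Epp92}, and describing its order by two linear orders to Valdes, Tarjan and Lawler \cite{VTL82}. What is new is a way to find the relevant paths without searching the rest of the net at each insertion (Theorem~\ref{th:lazy}), together with the reduction of vulnerability to it. The task resembles incremental cycle detection \cite{HKMST12,CKLMP24}, but the graph that we search also loses edges, so those algorithms do not apply directly.

Section~\ref{sec:prel} gives the background and Section~\ref{sec:high} outlines the algorithm. Section~\ref{sec:cond} proves the graph-theoretic conditions on which it rests. Section~\ref{sec:lazy} develops the data structure, and Section~\ref{sec:check} uses it to check the conditions. Section~\ref{sec:main} proves the main theorem and the lower bound, and Section~\ref{sec:concl} concludes.

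\section{Preliminaries}
\label{sec:prel}

A \emph{net} is a directed multigraph $G$ with two distinct nodes $s$ and $t$. All paths are simple, and $a\pat b$ denotes a path from $a$ to $b$. Loops and isolated nodes play no role: we ignore loops, and we create a node when its first edge arrives. An edge is \emph{irredundant} if it lies on an $st$-path. The irredundant edges form the \emph{maximal irredundant subnet} $\MIS(G)$.

A net is \emph{series-parallel} if it is a single edge $(s,t)$, or if it arises from two disjoint series-parallel nets in one of two ways: by identifying the target of the first with the source of the second, or by identifying the two sources and the two targets. A series-parallel net is acyclic and all its edges are irredundant.

\begin{definition}
An \emph{$st$-embedding} $\W(a,u,v,b)$ of the Wheatstone graph consists of four distinct nodes $a,u,v,b$ and paths
\[
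s\pat a,\quad a\pat u,\quad a\pat v,\quad u\pat v,\quad u\pat b,\quad v\pat b,\quad b\pat t
\]
that share no nodes except the common extremes shown. The first and the last path may have no edges.
\end{definition}

Vulnerability is defined in Appendix~\ref{app:def}. We use it only through the following characterization.

\begin{fact}[\cite{CDH16,CGS19}]
\label{fact}
The following are equivalent: (i) $G$ is not vulnerable; (ii) $G$ has no $st$-embedding of the Wheatstone graph; (iii) $\MIS(G)$ is empty or series-parallel.
\end{fact}

By (ii), a vulnerable net stays vulnerable when edges are added, so an incremental algorithm may stop at its first positive answer. By (ii) and (iii), adding an edge $(s,t)$ never changes the answer. We therefore assume that $G$ contains a dummy edge $e_0=(s,t)$ from the start.

We write $\lambda(x)=2^{\sqrt{\log x}}$, with logarithms in base $2$. The expression $\lambda(x)^{\OO(1)}$ absorbs all polylogarithmic factors.

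\section{A High-level Incremental Algorithm}
\label{sec:high}

A \emph{skeleton} of $G$ is a series-parallel subnet $H$ with source $s$ and target $t$. For nodes $p,q$ of $H$ we write $p\le q$ if $H$ contains a path $p\pat q$. This is a partial order.

\begin{definition}
An \emph{ear} of $H$ is a path $u\pat v$ of $G$ between two distinct nodes of $H$, with no edge and no internal node in $H$. It is \emph{backward} if $v<u$, \emph{forward} if $u<v$, and \emph{transversal} if $u$ and $v$ are incomparable.
\end{definition}

The algorithm maintains a skeleton $H$, initially the edge $e_0$, and handles an insertion as in Algorithm~\ref{alg:high}. We shall see that $H=\MIS(G)$ whenever all ears are backward. Moreover, in a non-vulnerable net every other ear is forward and \emph{fits} $H$, in a sense which guarantees that it can be added to the skeleton.

\begin{algorithm}[ht]
\caption{{\sl Insert}$(e)$, in outline}
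\label{alg:high}
\begin{algorithmic}[1]
\State add $e$ to $G$
\While{$H$ has a forward ear}
  \State find an ear $P$ that is not backward
  \If{$P$ fits $H$} add $P$ to $H$
  \Else\ \Return {\sc Vuln}
  \EndIf
\EndWhile
\If{$H$ has a transversal ear} \Return {\sc Vuln}
\EndIf
\State \Return {\sc NotVuln}
\end{algorithmic}
\end{algorithm}

Each edge enters $H$ at most once, so the cost lies in the two tests for ears. An ear may cross a large redundant region of $G$, and that region may be relevant to every insertion without ever joining $H$.

We handle such regions by putting the nodes of $H$ on a line. A node outside $H$ inherits upper bounds from the nodes of $H$ that reach it, and lower bounds from those that it reaches. An unwanted ear then shows up as a contradiction between bounds. The bounds of a whole region can change at every insertion, so we cannot afford to keep them exact. Section~\ref{sec:lazy} shows that a small fraction of these changes is enough to reveal every contradiction.

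\section{Graph-Theoretic Conditions on Ears}
\label{sec:cond}

\subsection{Strands}

A \emph{strand} from $v_0$ to $v_k$, with $k\ge1$, is a sequence $v_0L_1v_1\cdots L_kv_k$. Each \emph{link} $L_i$ is either an edge $(v_{i-1},v_i)$ or a \emph{bundle}, that is, an ordered pair of strands from $v_{i-1}$ to $v_i$. The nodes $v_0,\dots,v_k$ \emph{lie on} the strand, and the strand \emph{owns} $v_1,\dots,v_{k-1}$.

We represent a skeleton $H$ by a \emph{root} strand from $s$ to $t$, which by convention also owns $s$ and $t$. Each edge of $H$ occurs once as a link, and each node of $H$ has exactly one owner. A node is \emph{inside} a strand $\sigma$ if its owner is $\sigma$ or is nested, at any depth, in $\sigma$. Three properties follow from the definition.

\begin{itemize}
\item[(S1)] Let $\sigma$ be a non-root strand from $a$ to $b$. Every node inside $\sigma$ is on a path $a\pat b$ of $H$ whose internal nodes are inside $\sigma$. A path of $H$ can enter the inside of $\sigma$ only from $a$, and leave it only to $b$.
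\item[(S2)] Two incomparable nodes are inside the two different strands of some bundle. To see this, take the innermost strand that has both inside. They are comparable unless they belong to the same link of it.
\item[(S3)] If a node lies on $\sigma$, then $\sigma$ is its owner or is nested in its owner.
\end{itemize}

An ear $P=u\pat v$ \emph{fits} $H$ if $u$ precedes $v$ on a strand $\sigma$ that owns at least one of them. In this case, let $\sigma'$ be the part of $\sigma$ from $u$ to $v$. We \emph{add} $P$ by replacing $\sigma'$ with the bundle $(\sigma',P)$, where $P$ is viewed as a strand whose links are edges. The result represents $H+P$, which is therefore a skeleton.

\subsection{Backward Ears}

\begin{proposition}
\label{prop:back}
A skeleton $H$ equals $\MIS(G)$ if and only if all its ears are backward. In that case $G$ is not vulnerable.
\end{proposition}

\begin{proof}
If an ear $u\pat v$ is not backward, then any two paths $s\pat u$ and $v\pat t$ of $H$ are disjoint. Hence the ear extends to an $st$-path, and $H\ne\MIS(G)$.

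Conversely, let all ears be backward, and suppose that an $st$-path $Q$ is not contained in $H$. Let $u$ be the tail of its first edge outside $H$. Extend the prefix $s\pat u$ of $Q$ to an $st$-path $\Pi$ of $H$. We show by induction that every node $z$ of $H$ that follows $u$ on $Q$ satisfies $z<u$. This is absurd for $z=t$.

The first such node is reached from $u$ by an ear, so the claim holds for it. Assume it for $z$, and let $z'$ be the next node of $H$ on $Q$. If $Q$ goes from $z$ to $z'$ by an ear, then $z'<z<u$. Otherwise $(z,z')$ is an edge of $H$. Since $Q$ is simple, $z'\ne u$ and $z\notin\Pi$.

Suppose that $z'\not\le u$. Take paths $s\pat z$, $z\pat u$ and $z'\pat t$ in $H$. Let $a$ be the last node of $\Pi$ on the first of them, and let $b$ and $c$ be the first nodes of $\Pi$ on the second and on the third. Then $a<z<b\le u<c$. The internal nodes of $a\pat z$ are smaller than $z$; those of $z\pat b$ lie between $z$ and $u$; and no node of $z'\pat c$ is $\le u$. So these three paths and the edge $(z,z')$ form with $\Pi$ an embedding $\W(a,z,b,c)$ in $H$. This contradicts Fact~\ref{fact}, and the induction is complete.

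The last statement follows from Fact~\ref{fact}(iii).
\end{proof}

\begin{proposition}
\label{prop:sep}
Let $G$ be non-vulnerable, and let $y\le x$ in a skeleton $H$. Then every path $s\pat x$ of $G$ meets every path $y\pat t$ of $G$.
\end{proposition}

\begin{proof}
We may assume $y\ne x$. The net $M=\MIS(G)$ is a skeleton containing $H$, and all its ears are backward. Add to $G$ a new edge $(x,y)$. The only new ear of $M$ is this edge, and it is backward. By Proposition~\ref{prop:back}, the new edge is on no $st$-path.
\end{proof}

\subsection{Ears that Are Not Backward}

\begin{proposition}
\label{prop:fit}
If $G$ is not vulnerable, then every ear that is not backward fits $H$. In particular, no ear is transversal.
\end{proposition}

\begin{proof}
Suppose that $P=u\pat v$ is not backward and does not fit. Then $v$ does not lie on the owner of $u$, and $u$ does not lie on the owner of $v$. The two owners are distinct, so one of them is not nested in the other. Up to reversing all edges and exchanging $s$ with $t$, the owner of $v$ is not nested in the owner $\sigma$ of $u$.

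Then $\sigma$ is a non-root strand, say from $a$ to $b$. The node $v$ is not inside $\sigma$ and differs from $b$. Also $v\not\le a$, because $P$ is not backward. Let $\Pi$ be an $st$-path of $H$ through $u$. Each node of $\Pi$ is $\le a$, or inside $\sigma$, or $\ge b$.

\emph{Case $v<b$.} Then $v\notin\Pi$. Take paths $s\pat v$ and $v\pat b$ in $H$. By (S1), neither has a node inside $\sigma$. The last node $w$ of $\Pi$ on the first path therefore satisfies $w\le a$, and the second path meets $\Pi$ only in $b$. Together with $\Pi$ and $P$, they give $\W(w,u,v,b)$.

\emph{Case $v\not\le b$.} No node on a path $v\pat t$ of $H$ is $\le b$, so its first node $z$ on $\Pi$ satisfies $z>b$. Let $T=a\pat b$ be a path through the other strand of the bundle containing $\sigma$. Then $\Pi$, $T$, and $P$ followed by $v\pat z$ give $\W(a,u,b,z)$.

Both cases contradict Fact~\ref{fact}.
\end{proof}

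Let $x$ be a node outside $H$. A node $p$ of $H$ is an \emph{entry} of $x$ if some path $p\pat x$ has no other node in $H$. A node $q$ of $H$ is an \emph{exit} of $x$ if some path $x\pat q$ has no other node in $H$.

\begin{proposition}
\label{prop:feed}
Let $G$ be non-vulnerable, and let $y$ be an internal node of an ear $P=u\pat v$ that fits $H$. Every entry $p$ of $y$ satisfies $p=u$ or $p\ge v$. Every exit $q$ of $y$ satisfies $q=v$ or $q\le u$.
\end{proposition}

\begin{proof}
Let $p\ne u$ be an entry. Follow its path to $y$ up to the first internal node $y'$ of $P$. This gives an ear $p\pat y'$ of $H+P$. The only strand on which $y'$ lies is $P$, and $p$ does not precede $y'$ there, so this ear does not fit. By Proposition~\ref{prop:fit} it is backward. Hence $y'<p$ in $H+P$, which implies $v\le p$. The argument for exits is symmetric.
\end{proof}

\section{Lazy Propagation of Bounds}
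\label{sec:lazy}

A \emph{line} is a linearly ordered set of \emph{points}, with least point $\bot$ and greatest point $\top$, in which a new point can be created between any two consecutive ones. With a balanced search tree, creating and comparing points takes logarithmic time. Intervals are closed, and they include the points created later between their endpoints.

A \emph{constraint graph} $D$ is a directed multigraph in which every node $v$ carries a nonempty interval $I(v)=[l(v),r(v)]$, initially $[\bot,\top]$. An edge $(x,y)$ expresses that $y$ should not be to the right of $x$. The edge is \emph{in conflict} if $r(x)<l(y)$. Otherwise it can be \emph{relaxed}, by setting
\[
r(y):=\min\{r(y),r(x)\},\qquad l(x):=\max\{l(x),l(y)\}.
\]
The user may create a point, add a node, add or delete an edge, call a procedure {\sl Settle}, or \emph{restrict} a node $v$, that is, replace $I(v)$ by a nonempty subinterval. Let $R(v)$ be the interval given in the last restriction of $v$, or $[\bot,\top]$ if there was none. Thus $I(v)\subseteq R(v)$, and both only shrink.

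\begin{theorem}
\label{th:lazy}
There is a deterministic implementation of these operations with the following properties.
\begin{enumerate}
\item Apart from restrictions, intervals change only during {\sl Settle}, and only by relaxations.
\item {\sl Settle} returns either an edge in conflict, which the user must delete before the next call, or {\sc Stable}.
\item If it returns {\sc Stable}, then $\min R(v)\le\max R(u)$ whenever $D$ has a path $u\pat v$.
\item Given $q$, any sequence of at most $q$ operations takes time $q\cdot\lambda(q)^{\OO(1)}$.
\end{enumerate}
\end{theorem}

We first solve a problem about intervals alone, and then derive the theorem from it.

\subsection{Placing Shrinking Intervals}

Consider a set of \emph{items}. Each item $z$ has a nonempty interval $J(z)$. An \emph{event} either creates an item or shrinks the interval of an item. After an event we may \emph{publish} some items. The \emph{published interval} $\hat J(z)\supseteq J(z)$ is the value that $J(z)$ had when $z$ was last published, or created.

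\begin{definition}
A \emph{placement} assigns to each item $z$ a point $\pi(z)\in J(z)$ so that
\begin{equation}
\label{eq:place}
\pi(z)\ne\pi(z')\quad\Longrightarrow\quad \pi(z')\notin\hat J(z)\ \text{ or }\ \pi(z)\notin\hat J(z').
\end{equation}
\end{definition}

For example, if all the intervals $J(z)$ have a common point, then a placement exists and nothing has to be published.

\begin{lemma}
\label{lem:place}
Suppose that at most $N$ items are created, where $N\ge2$ is known. A deterministic algorithm can ensure that a placement exists after every event, with $N\cdot\lambda(N)^{\OO(1)}$ publications in total. On $E$ events it takes $(N+E)\cdot\lambda(N)^{\OO(1)}$ steps, where an operation on the line counts as one step.
\end{lemma}

It is essential that the number of publications does not depend on $E$, because in our application publications cause further events.

\begin{proof}
Let $K=2^{\lceil\sqrt{\log N}\rceil}\ge2$. We define \emph{solvers} of levels $0,1,2,\dots$ recursively.

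\medskip\noindent\emph{Specification.}
A solver has a fixed \emph{domain} $[\alpha,\beta]$ and a growing set of items, its \emph{members}. It is notified when it gains a member and when the interval of a member shrinks.

The \emph{trace} of an interval is its intersection with the domain if this is nonempty, and the nearest endpoint of the domain otherwise. Taking traces preserves inclusion, and taking the trace on a domain and then on a subdomain gives the trace on the subdomain. Within a solver, $J$ and $\hat J$ always denote traces. For a point $c$ of the domain, let $A(c)$ and $B(c)$ be the numbers of members $z$ with $J(z)$ strictly to the left and strictly to the right of $c$. Both numbers can only grow.

A solver of level $j$ must satisfy two conditions.
\begin{itemize}
\item[(P1)] It may \emph{stop}. If it does, it returns a point $c$ with $A(c),B(c)\ge K^j$. Such a point is interior to the domain.
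\item[(P2)] Until it stops, after each notification there exist a placement $\pi$ of its members and a point $h$ of the domain, the \emph{hub}, such that $A(h),B(h)<2K^j$, and $h\notin\hat J(z)$ whenever $\pi(z)\ne h$.
\end{itemize}
The placement and the hub need not be computed. Publications made by other solvers only shrink $\hat J$, so they preserve (P2).

\medskip\noindent\emph{Level $0$.}
The solver keeps the largest left endpoint and the smallest right endpoint of its members. While the first is at most the second, all members have a common point $h$, and $\pi\equiv h$ satisfies (P2). Otherwise the solver stops and returns a new point between the two.

\medskip\noindent\emph{Level $j\ge1$.}
Put $d=K^{j-1}$. The solver keeps a set of interior points called \emph{cuts}, initially empty. The cuts divide the domain into closed intervals called \emph{gaps}. A cut $c$ is \emph{left-heavy} if $A(c)\ge Kd$, \emph{right-heavy} if $B(c)\ge Kd$, and \emph{light} if it is neither. As soon as some cut is both left-heavy and right-heavy, the solver stops and returns it.

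While the solver runs, the right-heavy cuts come first, then the light ones, then the left-heavy ones. The \emph{window} is the interval from the last right-heavy cut (or $\alpha$) to the first left-heavy cut (or $\beta$). It can only shrink. The \emph{focus} $F$ is the first light cut, viewed as a one-point interval, if there is one. Otherwise $F$ is the window, which is then a gap.

A member $z$ is \emph{outer} if $J(z)\cap F=\varnothing$, and \emph{inner} otherwise. By the choice of $F$,
\begin{equation}
\label{eq:outer}
\text{there are fewer than $Kd$ outer members on each side of $F$.}
\end{equation}
A member $z$ is \emph{confined} to a gap if $J(z)$ lies in that gap and contains no cut. A member confined to a gap other than $F$ is outer. Conversely, an outer member that contains no cut is confined to a gap other than $F$.

The solver has \emph{children} of level $j-1$, to which it forwards the notifications about their members. It enforces four rules.
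\begin{itemize}
\item[(R1)] An outer member $z$ is published whenever $\hat J(z)$ contains a cut that $J(z)$ does not contain.
\item[(R2)] Each gap other than $F$ is the domain of an \emph{ordinary child}, whose members are those confined to the gap.
\item[(R3)] When a gap becomes the focus, its ordinary child, if any, is discarded, and a \emph{focus child} with that domain is started. It first receives the $2d$ inner members with smallest right endpoints and the $2d$ inner members with largest left endpoints (all inner members, if there are fewer than $2d$). Later, it receives every member that is the subject of a notification and is inner after it.
\item[(R4)] When a child stops, it is discarded and the point it returns becomes a cut.
\end{itemize}
After each notification and each new cut, the solver first tests whether it must stop, then determines the focus, and then applies the rules. A gap that is the focus remains so until its child stops, because cuts created outside the window are heavy and do not change the window.

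\medskip\noindent\emph{Correctness.}
(P1) holds by construction. For (P2), we first define $h$ and $\pi$.

If $F$ is a cut, let $h$ be that cut and place all inner members at $h$. If $F$ is a gap, let $h$ be the hub of the focus child. Inner members that belong to this child are placed as in the child, and the other inner members are placed at $h$.

We must check that $h\in J(z)$ for an inner member $z$ outside the child. By (R3), $z$ was already a member when the child started, and its interval has not changed since. So the child has $2d$ members whose right endpoints are at most $\max J(z)$. As $J(z)$ meets $F$, the inequality $\max J(z)<h$ would put their traces on $F$ strictly to the left of $h$. This contradicts (P2) for the child. Symmetrically, $\min J(z)\le h$.

It follows that a member strictly to the left of $h$ is either outer or counted by the focus child. Hence $A(h)<Kd+2d\le2K^j$, and likewise for $B(h)$.

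An outer member that contains a cut is placed at the first cut it contains. Any other outer member is placed as in the ordinary child to which it belongs.

By (R1), for an outer member $z$ the intervals $J(z)$ and $\hat J(z)$ contain the same cuts. In particular, $\hat J(z)$ misses $F$, because the endpoint of $F$ facing $J(z)$ is a cut. This gives $h\notin\hat J(z)$, and it gives \eqref{eq:place} for every pair of one outer and one inner member. The remaining cases are as follows.
\begin{itemize}
\item For an inner member $z$, the trace of $\hat J(z)$ on $F$ is $\hat J(z)\cap F$. So (P2) for the focus child gives \eqref{eq:place} for two inner members of that child. It also gives $h\notin\hat J(z)$ for every inner member with $\pi(z)\ne h$, and this covers all other inner pairs.
\item If two outer members both contain cuts and $\pi(z)<\pi(z')$, then the cut $\pi(z)$ is not in $J(z')$, hence not in $\hat J(z')$.
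\item If an outer member $z$ is confined to a gap, then $\hat J(z)$ lies in that gap and contains no cut. It can therefore contain the position of another outer member only if that member is confined to the same gap. For such pairs, \eqref{eq:place} holds by (P2) for the ordinary child.
\end{itemize}

\medskip\noindent\emph{Number of children.}
Let $w$ be the number of members that miss the window. It never decreases, and $w<2Kd$ by \eqref{eq:outer}. Suppose that a focus child stops and returns $c$. It has $d$ members on each side of $c$. Each of them met the window when it joined the child, so none was counted in $w$ when the child started. If another focus child is started later, then $c$ is heavy at that time, and the window lies on one side of $c$. So $w$ has grown by at least $d$. Hence at most $2K$ focus children are ever started.

Call a gap \emph{full} if at least $d$ members are confined to it. A full gap stays full until it is divided, and by \eqref{eq:outer} there are at most $2K$ full gaps while the solver runs. When an ordinary child stops, its gap is replaced by two full gaps, so the number of full gaps grows. When a focus child stops, that number drops by at most one. Hence at most $4K$ cuts come from ordinary children, apart from one last cut that may stop the solver.

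There are thus at most $6K+1$ cuts. Each creates two gaps, and each gap has at most one ordinary child during its life. The initial gap is the focus and has none. So the solver starts at most $2(6K+1)+2K\le15K$ children.

\medskip\noindent\emph{Cost of one solver.}
The focus changes only when a cut is created or turns heavy, that is, $\OO(K)$ times. For a fixed focus, the set of outer members only grows. By \eqref{eq:outer}, $\OO(K^{j+1})$ members are ever outer. Rule (R1) publishes each of them at most once per cut, which gives $\OO(K^{j+2})$ publications.

The solver keeps its members in two balanced trees, sorted by left and by right endpoint, and it stores $A(c)$ and $B(c)$ for each cut. A notification costs $\OO(K+\log N)$ steps and is forwarded to at most two children: the focus child and one ordinary child. When the cuts or the focus change, the solver lists the outer members from the trees, applies (R1), and starts $\OO(1)$ children with $\OO(K^j)$ members each. All these changes together cost $\OO((K+\log N)K^{j+1})$ steps and $\OO(K^{j+1})$ additional notifications.

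\medskip\noindent\emph{Total cost.}
Let $L$ be the least integer with $K^L>N$. Then $L=\OO(\sqrt{\log N})$ and $K^L\le KN$. We run one solver of level $L$ on the domain $[\bot,\top]$, with all items as members. By (P1) it never stops, so a placement always exists.

At most $(15K)^{L-j}$ solvers of level $j$ are ever started. The number of publications is therefore
\[
\sum_{j=1}^{L}(15K)^{L-j}\cdot\OO(K^{j+2})=\OO(15^LK^{L+2})=N\cdot\lambda(N)^{\OO(1)}.
\]
Let $E_j$ be the total number of notifications at level $j$. Then $E_L=E$ and
\[
E_{j-1}\le2E_j+\OO(15^LK^{L+1}).
\]
So $E_j\le2^L\bigl(E+\OO(15^LK^{L+1})\bigr)$ for every $j$, and the bound on the number of steps follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lazy}}

Each node $v$ of $D$ has a list of items. The first is its \emph{centre}. When an edge is added, a new item, a \emph{port}, is appended to the list of each of its extremes. New items have interval $[\bot,\top]$. Consecutive items of a list are joined by \emph{arcs} in both directions, and an edge $(x,y)$ gives one arc from its port at $x$ to its port at $y$. Deleting the edge removes only that arc. There are $\OO(q)$ items, each incident to at most five arcs. We run the algorithm of Lemma~\ref{lem:place} on them.

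We maintain the invariant that $J(z)\supseteq I(v)$ for every item $z$ of $v$. A restriction of $v$ sets the interval of its centre to the new $I(v)$. An arc $(z,z')$ is \emph{satisfied} if
\[
\max J(z')\le\max\hat J(z)\qquad\text{and}\qquad\min J(z)\ge\min\hat J(z').
\]
An arc can become unsatisfied only when it is created or one of its items is published. At those moments we put it in a queue.

{\sl Settle} takes arcs from the queue one at a time, skipping those that have been removed. If the arc $(z,z')$ comes from an edge of $D$, then {\sl Settle} returns that edge if it is in conflict, and relaxes it otherwise. Next, for either kind of arc, it shrinks $J(z)$ and $J(z')$ just enough to satisfy the arc. When the queue is empty, it returns {\sc Stable}.

The invariant is preserved. For an arc within the list of $v$, we have $\max\hat J(z)\ge r(v)$. For the arc of a relaxed edge $(x,y)$, we have $\max\hat J(z)\ge r(x)\ge r(y)$. Left endpoints are symmetric. In particular, no item gets an empty interval.

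Properties 1 and 2 are clear. For property 3, suppose that all arcs are satisfied, and let $\pi$ be a placement. If an arc $(z,z')$ had $\pi(z)<\pi(z')$, then
\[
\min\hat J(z')\le\pi(z)<\pi(z')\le\max\hat J(z).
\]
Both points would then lie in both published intervals, contrary to \eqref{eq:place}. So $\pi$ does not increase along arcs. It is therefore constant on the list of each node $v$, with a value in $R(v)$, and these values do not increase along the edges of $D$. Property 3 follows.

For property 4, each publication queues at most five arcs, and each queued arc causes at most two events. By Lemma~\ref{lem:place}, there are $q\cdot\lambda(q)^{\OO(1)}$ publications, hence as many events and steps. Operations on the line add a factor $\OO(\log q)$. \qed

\section{Checking the Conditions on Ears}
\label{sec:check}

We use three constraint graphs, each with its own line: $D_0$ for forward ears, and $D_1,D_2$ for transversal ears.

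\subsection{Checking for Forward Ears}

The graph $D_0$ has the nodes of $G$ and the edges of $G$ that are not in $H$. Only nodes of $H$ are restricted, and we maintain the invariant
\begin{equation}
\label{eq:F}
\max R(p)<\min R(q)\qquad\text{for every edge $(p,q)$ of $H$.}
\end{equation}
The same inequality then holds whenever $p<q$. Initially we restrict $s$ and $t$ to two disjoint intervals, in this order.

Every restriction in $D_0$ uses two newly created points as endpoints. Relaxations copy left endpoints to left endpoints and right endpoints to right endpoints. Hence $l(y)\ne r(x)$ for all nodes $x,y$.

For a node $x$ with $r(x)<\top$ we define a path $\mathit{in}(x)$ from $H$ to $x$. If $x\in H$, it is the trivial path. Otherwise, let $(x',x)$ be the edge whose relaxation last decreased $r(x)$; we record this edge at each relaxation. Then $\mathit{in}(x)$ is $\mathit{in}(x')$ followed by $(x',x)$.

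This recursion terminates: $r(x')\le r(x)$, and in case of equality $x'$ received that value before $x$ did. So $\mathit{in}(x)$ is a path of $D_0$, only its first node is in $H$, and $r\le r(x)$ on all its nodes. Symmetrically, if $l(y)>\bot$ there is a path $\mathit{out}(y)$ from $y$ to $H$ on which $l\ge l(y)$.

\begin{lemma}
\label{lem:wit}
Suppose that $r(x)<l(y)$. Then $\mathit{in}(x)=p\pat x$ and $\mathit{out}(y)=y\pat q$ are disjoint, and $q\not\le p$. Consequently, $G$ has disjoint paths $s\pat x$ and $y\pat t$.
\end{lemma}

\begin{proof}
A common node of the two paths would have an empty interval. We have $r(p)<l(q)$, so \eqref{eq:F} excludes $q\le p$. Hence any two paths $s\pat p$ and $q\pat t$ of $H$ are disjoint, and they extend the given paths as required.
\end{proof}

Algorithm~\ref{alg:grow} is run after each new edge has been added to $G$ and to $D_0$.

\begin{algorithm}[ht]
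\caption{{\sl Grow}}
\label{alg:grow}
\begin{algorithmic}[1]
\While{{\sl Settle} on $D_0$ returns an edge $e=(x,y)$}
  \State let $P=y_0y_1\cdots y_k$ consist of $\mathit{in}(x)$, $e$ and $\mathit{out}(y)$
  \If{$P$ does not fit $H$} \Return {\sc Vuln} \label{ln:fit}
  \EndIf
  \If{$r(y_j)<l(y_i)$ for some $i\le j$} \Return {\sc Vuln} \label{ln:cross}
  \EndIf
  \State restrict $y_0,\dots,y_k$ to disjoint intervals, in this order \label{ln:restrict}
  \State add $P$ to $H$ and delete its edges from $D_0$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:grow}
{\sl Grow} keeps $H$ a skeleton and preserves \eqref{eq:F}. If it returns {\sc Vuln}, then $G$ is vulnerable. Otherwise, when it ends, $H$ has no forward ear.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:wit}, $P$ is an ear that is not backward. So line~\ref{ln:fit} is correct by Proposition~\ref{prop:fit}. If $P$ fits, then $y_i\le y_j$ in the skeleton $H+P$ whenever $i\le j$. If the test in line~\ref{ln:cross} succeeds, Lemma~\ref{lem:wit} gives disjoint paths $s\pat y_j$ and $y_i\pat t$. Then $G$ is vulnerable by Proposition~\ref{prop:sep}.

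Otherwise $\max_{i\le j}l(y_i)<r(y_j)$ for every $j$, and line~\ref{ln:restrict} can be carried out as follows. For $j=0,\dots,k$, create two new points immediately after the larger of $l(y_j)$ and the last point created for $y_{j-1}$, and restrict $y_j$ to the interval between them. (For $j=0$, use $l(y_0)$.) In terms of the values before line~\ref{ln:restrict}, these two points precede every old point larger than $\max_{i\le j}l(y_i)$. So they lie in $I(y_j)$. This establishes \eqref{eq:F} on the edges of $P$. On the other edges of $H$ it is preserved, since the intervals $R$ only shrink. The edge $e$ is deleted, as Theorem~\ref{th:lazy} requires.

Finally, suppose that {\sl Settle} returns {\sc Stable}. An ear $u\pat v$ is a path of $D_0$, so $\min R(v)\le\max R(u)$. By \eqref{eq:F}, it is not forward.
\end{proof}

\subsection{Checking for Transversal Ears}

\paragraph{The two lines.}
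Each of the lines of $D_1$ and $D_2$ has a point $\pos(v)$ for every node $v$ of $H$, and points $\op(\sigma)$ and $\cl(\sigma)$ for every strand $\sigma$. Their order is obtained by writing out the root. A strand $\sigma=v_0L_1v_1\cdots L_kv_k$ is written as
\[
\op(\sigma),\ L_1,\ \pos(v_1),\ L_2,\ \dots,\ \pos(v_{k-1}),\ L_k,\ \cl(\sigma).
\]
An edge contributes nothing. A bundle is written as its two strands, in the given order on the first line and in the opposite order on the second. For the root, the brackets are $\bot$ and $\top$, and we write $\pos(s)$ and $\pos(t)$ just inside them.

For a node $v$ of $H$ with owner $\sigma$, put $g(v)=\op(\sigma)$ and $f(v)=\cl(\sigma)$. The following properties hold.
\begin{itemize}
\item[(L1)] On both lines, $g(v)<\pos(v)<f(v)$, and $p<q$ implies $\pos(p)<\pos(q)$.
\item[(L2)] If $u$ and $v$ are incomparable, then $f(u)<g(v)$ on one of the two lines.
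\item[(L3)] Adding an ear $P=u\pat v$ only creates points. It does not increase any value of $f$ or decrease any value of $g$. With $f$ and $g$ taken before the addition,
\[
\max\{g(v),\pos(u)\}<\op(P)<\cl(P)<\min\{f(u),\pos(v)\}.
\]
\end{itemize}
Indeed, by induction on the nesting, a link from $a$ to $b$ is written between $\pos(a)$ and $\pos(b)$. This gives (L1). Property (L2) follows from (S2). For (L3), the old part $\sigma'$ receives a pair of brackets and $P$ is written next to it. The new bundle is a link from $u$ to $v$, and by (S3) it lies within the brackets of the owners of $u$ and of $v$.

\paragraph{The graphs.}
The two graphs are built in the same way, so fix $i\in\{1,2\}$. For each node $x$ of $G$, the graph $D_i$ has two nodes $x^-$ and $x^+$. It has an edge $(x^+,y^-)$ for each edge $(x,y)$ of $G$ outside $H$, and an edge $(x^-,x^+)$ for each node $x$ outside $H$. An ear $u\pat v$ thus gives a path $u^+\pat v^-$.

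We want to bound $u^+$ from above by $f(u)$, and $v^-$ from below by $g(v)$. A single ear can change the owner of many nodes, so we impose these bounds through trees. For each added ear with internal nodes $y_1,\dots,y_{k-1}$, where $k\ge2$, we put two balanced binary trees into $D_i$. The \emph{upper tree} has leaves $y_1^+,\dots,y_{k-1}^+$ and is directed away from its root. The \emph{lower tree} has leaves $y_1^-,\dots,y_{k-1}^-$ and is directed towards its root.

The root strand owns only $s$ and $t$. The nodes owned by any other strand $\tau$ are internal nodes of one added ear. Moreover, every node of that ear between two of them is inside $\tau$, in the part of $\tau$ between those two. Both statements follow by induction on the additions.

To \emph{cap} a strand $\tau$ that owns some node, take the range of that ear from the first to the last node owned by $\tau$. In each of the two trees, this range is the set of leaves of $\OO(\log m)$ subtrees. We restrict their roots, intersecting their intervals with $[\bot,\cl(\tau)]$ in the upper tree and with $[\op(\tau),\top]$ in the lower tree.

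The procedure {\sl NoTransversal} is run after {\sl Grow}, if the latter has not returned {\sc Vuln}. For $i=1,2$, it brings the line, nodes and edges of $D_i$ up to date, caps the strands created during this insertion, and then calls {\sl Settle}. It returns {\sc Vuln} if a cap would produce an empty interval or {\sl Settle} returns an edge. Otherwise it returns {\sc NotVuln}.

\begin{proposition}
\label{prop:sound}
If {\sl NoTransversal} returns {\sc NotVuln}, then $H$ has no transversal ear.
\end{proposition}

\begin{proof}
Let $u\pat v$ be an ear, and consider either graph $D_i$. A strand never gains owned nodes after its creation. So the cap of the owner of $u$ provides a node $z$ with a path to $u^+$ and with $\max R(z)\le f(u)$. If the owner is the root, take $z=u^+$. Likewise, $v^-$ has a path to a node $z'$ with $\min R(z')\ge g(v)$. By Theorem~\ref{th:lazy}, $g(v)\le f(u)$. This holds on both lines, so $u$ and $v$ are comparable by (L2).
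\end{proof}

For the converse, we must show that bounds propagated along edges that were later deleted cause no false alarm.

\begin{proposition}
\label{prop:complete}
If $G$ is not vulnerable, then {\sl NoTransversal} returns {\sc NotVuln}.
\end{proposition}

\begin{proof}
All earlier nets are non-vulnerable too. Fix one of the two lines. For $x\in H$, put $\varphi(x)=f(x)$ and $\gamma(x)=g(x)$. For $x\notin H$, put
\[
\varphi(x)=\min\{f(p): p\text{ is an entry of }x\},\qquad
\gamma(x)=\max\{g(q): q\text{ is an exit of }x\},
\]
where $\min\varnothing=\top$ and $\max\varnothing=\bot$.

We claim that $\varphi(x)$ never increases over time. Inserting an edge can only add entries. Now let an ear $P=u\pat v$ be added. For the old nodes of $H$, use (L3). Let $y$ be an internal node of $P$, and let $p$ be one of its former entries. By Proposition~\ref{prop:feed}, either $p=u$, or $p\ge v$ and hence $\pos(v)\le\pos(p)<f(p)$. In both cases (L3) shows that the new value $\varphi(y)=\cl(P)$ is smaller than the old $f(p)$. Finally, let $x$ stay outside the skeleton, and consider the path to $x$ from a former entry $p$. If it avoids the internal nodes of $P$, then $p$ is still an entry. Otherwise, its last node $y$ internal to $P$ is now an entry of $x$, and $p$ was an entry of $y$, so the previous case applies. This proves the claim. Symmetrically, $\gamma(x)$ never decreases.

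Whenever {\sl NoTransversal} is called, all ears are backward, by Propositions~\ref{prop:fit} and~\ref{prop:grow}. Hence every entry $p$ and exit $q$ of a node $x\notin H$ satisfy $q\le p$. By (L1),
\begin{equation}
\label{eq:safe}
\gamma(x)\le\pos(p),\qquad \pos(q)\le\varphi(x),\qquad\gamma(x)\le\varphi(x).
\end{equation}
At each call we define a nonempty interval $S(z)$ for every node $z$ of $D_i$:
\begin{align*}
S(x^-)&=S(x^+)=[\gamma(x),\varphi(x)] &&\text{if } x\notin H,\\
S(x^-)&=[g(x),\pos(x)],\quad S(x^+)=[\pos(x),f(x)] &&\text{if } x\in H.
\end{align*}
For an internal node of an upper tree, each endpoint of $S$ is the maximum of the corresponding endpoints of the leaves of its subtree. In a lower tree, it is the minimum. These intervals have three properties.
\begin{enumerate}
\item[(a)] From one call to the next, $S(z)$ can only shrink. This follows from the claim, since $S(x^\pm)\subseteq[\gamma(x),\varphi(x)]$ and the points $\pos(x)$ are fixed.
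\item[(b)] Each interval with which a cap intersects $I(z)$ contains $S(z)$. Indeed, the nodes in the range of $\tau$ are inside $\tau$, so they satisfy $\op(\tau)\le g$ and $f\le\cl(\tau)$.
\item[(c)] Along every edge of the updated $D_i$, neither endpoint of $S$ increases. This is clear for tree edges and for edges $(x^-,x^+)$. Consider an edge $(x^+,y^-)$. If $x,y\notin H$, then entries of $x$ are entries of $y$, and exits of $y$ are exits of $x$. If only $x$ is in $H$, then $x$ is an entry of $y$, so $\varphi(y)\le f(x)$, and $\gamma(y)\le\pos(x)$ by \eqref{eq:safe}. The case in which only $y$ is in $H$ is symmetric. If both are in $H$, then $y<x$ and (L1) applies.
\end{enumerate}
A new node has $I(z)=[\bot,\top]$. By (a), (b) and (c), the inclusion $I(z)\supseteq S(z)$ is preserved from one call to the next, by caps, and by relaxations. So no cap produces an empty interval. Moreover, every edge $(z,z')$ satisfies
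\[
l(z')\le\min S(z')\le\min S(z)\le r(z),
\]
so no edge is in conflict when {\sl Settle} runs.
\end{proof}

\section{An Almost-Linear Incremental Algorithm}
\label{sec:main}

\subsection{Main Theorem}

\begin{theorem}
\label{th:main}
There is a deterministic algorithm that, starting from a net with no edges, processes $m$ edge insertions online in total time $m\cdot2^{\OO(\sqrt{\log m})}$. After each insertion it reports whether the net is vulnerable. As long as the net is not vulnerable, it also reports the edges that have become irredundant.
\end{theorem}

\begin{proof}
On each insertion we add the edge to $G$ and $D_0$, and run {\sl Grow} followed by {\sl NoTransversal}. An answer {\sc Vuln} is correct by Propositions~\ref{prop:grow} and~\ref{prop:complete}, and it is repeated from then on. If the answer is {\sc NotVuln}, then all ears are backward by Propositions~\ref{prop:grow} and~\ref{prop:sound}. By Proposition~\ref{prop:back}, the net is not vulnerable and $H=\MIS(G)$. The new irredundant edges are those just added to $H$.

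For the running time, suppose first that $m$ is known. The added ears are edge-disjoint, so their total length is at most $m$. Each is traced, tested in line~\ref{ln:cross}, and restricted with a number of operations proportional to its length. Each strand stores its extremes, and keeps the nodes it owns in a balanced tree that supports splitting and concatenation. Finding an owner, testing whether an ear fits, and cutting out $\sigma'$ then take time $\OO(\log m)$.

Each ear creates two strands. Hence $D_0$ receives $\OO(m)$ operations, and $D_1$ and $D_2$ receive $\OO(m\log m)$ each. By Theorem~\ref{th:lazy}, the total time is $m\cdot\lambda(m)^{\OO(1)}$.

If $m$ is not known, we restart whenever the number of edges doubles. This costs a constant factor.
\end{proof}

\begin{corollary}
\label{cor:static}
For a net with $m$ edges, time $m\cdot2^{\OO(\sqrt{\log m})}$ suffices for each of the following tasks:
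\begin{enumerate}
\item deciding vulnerability, and computing $\MIS(G)$ if the net is not vulnerable;
\item deciding vulnerability after every step of a sequence of removals that is known in advance;
\item handling one update in an arbitrary online sequence of insertions and removals.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first task, insert the edges in any order. For the second, insert the edges that are never removed, and then the others in reverse order of removal. For the third, recompute from scratch.
\end{proof}

\subsection{A Conditional Lower Bound for the Other Dynamic Settings}

The \emph{$k$-Cycle Hypothesis} \cite{LVW18,PVW20} states that for every $\varepsilon>0$ there is a constant $k$ such that no word-RAM algorithm detects a cycle of length $k$ in an $m$-edge digraph in time $\OO(m^{2-\varepsilon})$. Our reduction follows the usual pattern for dynamic lower bounds \cite{AV14,PVW20}. A \emph{what-if query} names an edge and asks whether inserting it would make the net vulnerable; the edge is not inserted.

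\begin{theorem}
\label{th:lower}
Assume the $k$-Cycle Hypothesis, and let $\varepsilon>0$. Starting from a net with no edges, no algorithm can:
\begin{enumerate}
\item process $m$ insertions and what-if queries in total time $\OO(m^{2-\varepsilon})$;
\item report vulnerability after each of $m$ insertions and removals in total time $\OO(m^{2-\varepsilon})$;
\item report vulnerability after each of $m$ insertions in worst-case time $\OO(m^{1-\varepsilon})$, with initialization time $\OO(m^{2-\varepsilon})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. An algorithm of the second kind answers a what-if query by inserting and removing the edge. One of the third kind answers it by inserting the edge and undoing its memory writes. So it suffices to exclude the first kind.

Fix $k$ and a digraph with $m$ edges and no isolated nodes. By colour-coding \cite{AYZ95}, we can compute in near-linear time $\OO(\log m)$ colourings such that any $k$ distinct nodes, in any given order, receive the colours $0,\dots,k-1$ in at least one of them.

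For each colouring we build an acyclic graph $B$. Let $v_1,\dots,v_h$ be the nodes of colour $0$, and add a copy $v_i'$ of each. Keep the edges from colour $j$ to colour $j+1$, for $j<k-1$. Redirect each edge from colour $k-1$ to a node $v_i$ so that it ends in $v_i'$, and drop all other edges. The digraph has a $k$-cycle if and only if, for some colouring and some $i$, the node $v_i$ reaches $v_i'$ in $B$.

The net consists of $B$ and new nodes $t$, $u_i$, $a_i$, $b_i$, with $s=u_1$. First insert the edges of $B$ and the edge $(s,t)$. Then, for $i=1,\dots,h$:
\begin{itemize}
\item insert $(u_i,a_i)$, $(a_i,b_i)$, $(u_i,b_i)$, $(b_i,t)$, $(v_i',u_{i+1})$ and $(u_{i+1},t)$;
\item ask the what-if query for $(a_i,v_i)$;
\item insert $(u_i,u_{i+1})$.
\end{itemize}
At the time of query $i$, let $H$ be the part of the net reachable from $s$. It consists of the path $u_1\cdots u_i$ and, for each $j\le i$, a series-parallel net from $u_j$ to $t$. So $H$ is a skeleton.

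With the queried edge present, every ear of $H$ starts at $a_i$ and leaves $B$ at some $v_j'$ with $j\le i$. If $j<i$, the ear ends at $u_{j+1}\le u_i$ and is backward. If $j=i$, it ends at $t$ and yields $\W(u_i,a_i,b_i,t)$. By Proposition~\ref{prop:back} and Fact~\ref{fact}, the answer is positive exactly when $v_i$ reaches $v_i'$.

Each colouring needs $\OO(m)$ operations. So $k$-cycles would be detected in time $\OO(m^{2-\varepsilon}\log m)$ for every $k$, contrary to the hypothesis.
\end{proof}

\section{Conclusions}
\label{sec:concl}

Under edge insertions, the vulnerability of a directed single-commodity net can be maintained in $m^{o(1)}$ amortized time, in place of the $\OO(m)$ of \cite{FGS26a}. For the fully dynamic problem posed in \cite{FGS26b}, Corollary~\ref{cor:static} gives $m^{1+o(1)}$ time per update, and Theorem~\ref{th:lower} shows that the exponent cannot be lowered unless the $k$-Cycle Hypothesis fails. We have not treated online sequences made only of removals: Theorem~\ref{th:lower} does not apply to them, and our upper bounds do not improve on \cite{FGS26b} there.

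Two questions remain. The first is whether insertions can be handled in polylogarithmic amortized time. The only larger overhead in our algorithm comes from Lemma~\ref{lem:place}, which concerns intervals alone. The second is whether a fully dynamic algorithm can beat recomputation on dense nets, which Theorem~\ref{th:lower} does not rule out.

\begin{thebibliography}{99}

\bibitem{AV14} A.~Abboud and V.~Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In \emph{Proc. FOCS}, 2014.

\bibitem{AY23} K.~Abe and T.~Yamada. Faster algorithm for deciding the vulnerability of flow network (in Japanese). In \emph{Proc. Forum on Information Technology}, paper A-032, 2023.

\bibitem{AYZ95} N.~Alon, R.~Yuster and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4), 1995.

\bibitem{Bra68} D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung}, 12, 1968.

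\bibitem{CGS19} P.~Cenciarelli, D.~Gorla and I.~Salvo. A polynomial-time algorithm for detecting the possibility of Braess paradox in directed graphs. \emph{Algorithmica}, 81, 2019. arXiv:1610.09320.

\bibitem{CKLMP24} L.~Chen, R.~Kyng, Y.~P.~Liu, S.~Meierhans and M.~Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. In \emph{Proc. STOC}, 2024.

\bibitem{CDH16} X.~Chen, Z.~Diao and X.~Hu. Network characterizations for excluding Braess's paradox. \emph{Theory of Computing Systems}, 59(4), 2016.

\bibitem{Epp92} D.~Eppstein. Parallel recognition of series-parallel graphs. \emph{Information and Computation}, 98(1), 1992.

\bibitem{FGS26a} D.~Fiorenza, D.~Gorla and I.~Salvo. An incremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2609.24719, 2026.

\bibitem{FGS26b} D.~Fiorenza, D.~Gorla and I.~Salvo. A decremental algorithm for checking the possibility of Braess paradox in dynamic nets. arXiv:2610.06373, 2026.

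\bibitem{HKMST12} B.~Haeupler, T.~Kavitha, R.~Mathew, S.~Sen and R.~E.~Tarjan. Incremental cycle detection, topological ordering, and strong component maintenance. \emph{ACM Transactions on Algorithms}, 8(1), 2012.

\bibitem{LVW18} A.~Lincoln, V.~Vassilevska Williams and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. In \emph{Proc. SODA}, 2018.

\bibitem{MS23} A.~Matsubayashi and Y.~Saito. A faster algorithm for recognizing directed graphs invulnerable to Braess's paradox. In \emph{Proc. ATMOS}, OASIcs 115, 12:1--12:19, 2023.

\bibitem{Mil06} I.~Milchtaich. Network topology and the efficiency of equilibrium. \emph{Games and Economic Behavior}, 57(2), 2006.

\bibitem{PVW20} M.~Probst Gutenberg, V.~Vassilevska Williams and N.~Wein. New algorithms and hardness for incremental single-source shortest paths in directed graphs. In \emph{Proc. STOC}, 2020. arXiv:2001.10751.

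\bibitem{Rou06} T.~Roughgarden. On the severity of Braess's paradox: designing networks for selfish users is hard. \emph{Journal of Computer and System Sciences}, 72(5), 2006.

\bibitem{VTL82} J.~Valdes, R.~E.~Tarjan and E.~L.~Lawler. The recognition of series parallel digraphs. \emph{SIAM Journal on Computing}, 11(2), 1982.

\bibitem{War52} J.~G.~Wardrop. Some theoretical aspects of road traffic research. \emph{Proceedings of the Institution of Civil Engineers}, 1(3), 1952.

\end{thebibliography}

\appendix

\section{Equilibria and Vulnerability}
\label{app:def}

Give each edge $e$ of a net a continuous non-decreasing latency function $\ell_e:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$. A flow of value $\rho>0$ assigns non-negative amounts, with sum $\rho$, to the $st$-paths. The load of an edge is the total amount on the paths through it. The latency of a path is the sum of the latencies of its edges at their loads.

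A flow is a \emph{Wardrop equilibrium} if every path with a positive amount has minimum latency. If the net has an $st$-path, then equilibria exist, and this minimum is the same for all of them \cite{Rou06}. We denote it by $L(G,\rho,\ell)$. The net $G$ is \emph{vulnerable} if $L(G',\rho,\ell)<L(G,\rho,\ell)$ for some $\rho$, some $\ell$, and some subnet $G'$ that contains an $st$-path. A net with no $st$-path is not vulnerable.

\end{document}
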